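# ROBUST PRINCIPAL COMPONENT ANALYSIS VIA DECREASING WEIGHTS: THE BIAS AFTER $k$ PASSES

Claude

*Autonomous unpublished manuscript*

## Abstract

Patak (1990) proposed to estimate location and scatter by repeated reweighting. In each pass an observation receives a product of weights, one for each current principal axis, and no weight may go up. We ask what the passes after the first accomplish.

Consider the spherical normal model in dimension $p$ with a fraction $\epsilon\le 1/4$ of contamination. Take unit starting weights, median-centered scores and a cutoff $c\ge 26\sqrt{\log(kp/\epsilon)}$. We show that the maximum asymptotic location bias after $k$ passes is of order $\epsilon c\,p^{1/(2k)}$, with upper and lower bounds that differ by at most a constant times $\sqrt k$. If the weights may go up, it stays at least of order $\epsilon c\sqrt p$.

The upper bound comes from a sharp converse of Schur's inequality for decreasing sequences of matrices. This inequality also gives a new estimator for centered sub-Gaussian samples. It finds subspaces of all dimensions, each retaining a fraction $1-O(\epsilon\log(1/\epsilon))$ of the optimal variance, with $O(\epsilon^{-1}\log p)$ eigendecompositions in total.

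## 1 Introduction

Patak (1990, sections 4.1.1 and 6) describes a simple robust principal component analysis (PCA). One computes the principal components of a weighted covariance matrix, downweights the observations that are extreme in any of them, and repeats. The weights are forced to decrease, and the reason given is that this makes the method converge. At the uncontaminated model a single pass is enough. What, then, do further passes do?

To see the difficulty, suppose that the data are standard normal and that we reject observations with a coordinate beyond $\pm c$. Outliers at the corner $(c,\dots,c)$ are kept, and they move the mean by about $\epsilon c\sqrt p$. They also create a principal axis, so a second pass may find them. But other outliers can mask that axis, and these can be masked in turn.

We show that masking uses up dimensions at a definite rate. After $k$ passes, the factor $\sqrt p$ has become $p^{1/(2k)}$.

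Table 1: The factor $p^{1/(2k)}$ for $p=4096$.

| Passes $k$ | 1 | 2 | 3 | 6 | 12 |
|---|---|---|---|---|---|
| Factor | 64 | 8 | 4 | 2 | 1.41 |

With the start, centering and tuning of section 3.1, about $\log p$ passes therefore give bias $O(\epsilon\sqrt{\log(p/\epsilon)})$ at the spherical normal model. This is essentially the bound of Lai, Rao and Vempala (2016). The forced decrease is responsible: without it, the order $\sqrt p$ never improves. The argument also improves the bounds known to us on the number of rounds needed by modern robust methods.

Section 2 fixes the notation and section 3 reviews the estimators. In section 4 we prove the matrix inequality. In section 5 we bound the bias from above and below, and we show that the direction of the smallest component is not protected. In section 6 we propose a finite sample version whose error does not depend on the dimension.

## 2 Basic Concepts

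### 2.1 Contamination and Bias

We use the gross error model
$$F=(1-\epsilon)F_0+\epsilon H,\qquad 0<\epsilon\le 1/4,$$
on $R^p$, $p\ge2$. Here $F_0$ has mean $\mu$ and covariance $\Sigma$, and $H$ is any distribution with finite second moments. Expectation under $F_0$ is written $E_0$. The maximum bias is the supremum of the error over $H$.

The letter $K$ denotes absolute constants, $\|\cdot\|$ is the Euclidean or operator norm, and $A\succeq B$ means that $A-B$ is positive semidefinite.

Let $\Lambda_m(C)$ be the sum of the $m$ largest eigenvalues of $C$. Orthonormal vectors $\hat a_1,\dots,\hat a_m$ explain the proportion
$$\hat\pi_m=\sum_{i=1}^m\hat a_i^T\Sigma\hat a_i\big/\operatorname{tr}\Sigma$$
of the true variance. By Ky Fan's maximum principle, the largest possible value is $\pi_m=\Lambda_m(\Sigma)/\operatorname{tr}\Sigma$. Notice that $\pi_m\ge m/p$.

### 2.2 Weighted Location and Scatter

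For a weight function $0\le V(x)\le1$, put
$$z=E_FV,\qquad t=E_F[Vx]/z,\qquad C=E_F[V(x-t)(x-t)^T],\qquad S=C/z .$$
Let $B=\epsilon E_H[V(x-t)(x-t)^T]$ be the part of $C$ due to the outliers. Since
$$u^TCu=\min_\tau E_F[V(u^Tx-\tau)^2], \tag{1}$$
decreasing the weights decreases $C$.

**Lemma 1** *If $(1-\epsilon)E_0(1-V)\le\eta\le1/4$, then*
$$\|t-\mu\|\le2\sqrt{\eta\|\Sigma\|}+2\sqrt{\epsilon\|B\|}.$$

**Proof:** The equation $E_F[V(x-t)]=0$ can be written as
$$(1-\epsilon)(E_0V)(t-\mu)=-(1-\epsilon)E_0[(1-V)(x-\mu)]+\epsilon E_H[V(x-t)].$$
The factor on the left is at least $1-\epsilon-\eta\ge1/2$. Project on a unit vector and apply the Cauchy–Schwarz inequality to each term on the right. ∎

## 3 Reweighted Estimators - An overview

### 3.1 Patak's Estimate

For a unit vector $a$, let $\operatorname{med}(a)$ be the median of $a^Tx$ under $F$. Let $s(a)$ be its median absolute deviation (MAD) divided by $\Phi^{-1}(3/4)$. We use any measurable $w$ satisfying

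**C1.** $0\le w\le1$ and $rw(r)\le c$, with $w(r)=1$ for $r\le c$ and $w(r)=0$ for $r>3c$.

This covers hard rejection. With $c=1$ it covers the function used in Patak's simulations.

Start with $V_0=1$. In pass $j$, take any orthonormal eigenbasis $A_j$ of $C_{j-1}$ and set
$$V_j(x)=\min\Big\{V_{j-1}(x),\ \prod_{a\in A_j}w^2\Big(\frac{|a^Tx-\operatorname{med}(a)|}{s(a)}\Big)\Big\}. \tag{2}$$
The quantities $z_j,t_j,C_j,S_j,B_j$ are computed from $V_j$.

We depart from the thesis in three ways.

1. We omit its preliminary robust estimate. Our upper bounds hold however $A_1$ is chosen.
2. We center the scores at their medians and use the squared weights for location as well as scatter.
3. We let $c$ grow with $p$. At $N(0,I)$ the first pass keeps total weight at most $(1-2\Phi(-3c))^p$, which tends to zero if $c=o(\sqrt{\log p})$.

The minimum in (2) appears in section 4.1.1 of the thesis and is absent from its section 6. Theorem 3 compares the two versions.

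### 3.2 Spectral Filters

Lai, Rao and Vempala (2016) obtain location error $O(\epsilon\sqrt{\log p})$ at the spherical normal model by halving the dimension $O(\log p)$ times. Diakonikolas et al. (2016) obtain dimension-free error by removing outliers along one leading eigenvector per round. Dong, Hopkins and Li (2019) reach the optimal error $O(\sqrt\epsilon)$ under bounded covariance in $O(\log^2p)$ rounds, for fixed $\epsilon$. Theorem 6 needs $\lceil\log p\rceil$.

For PCA, Jambulapati et al. (2024, Theorem 3) obtain $\hat\pi_m\ge(1-O(\epsilon\log(1/\epsilon)))\pi_m$ from sub-Gaussian samples. They solve $m$ robust one-component problems in succession. Theorem 5 gives the same accuracy from the same order of sample size, for all $m$ at once, with a number of passes that does not grow with $m$.

The closest earlier technique is the use of the trace of a fixed high power of the scatter matrix as a potential (Diakonikolas et al., 2022). It rests on the inequality $\operatorname{tr}Y^q\le\operatorname{tr}(X^{q-1}Y)$ for $X\succeq Y\succeq0$ and integer $q\ge1$ (see Jambulapati, Li and Tian, 2020). The case $m=1$ of Theorem 1 follows from this inequality if the power is raised by one in each pass. For one prescribed $m$, Cherapanamjeri, Mohanty and Yau (2020) and Diakonikolas et al. (2021) control $\Lambda_m$ by matrix multiplicative weights.

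## 4 A Converse of Schur's Inequality

Schur's inequality says that the sum of $m$ diagonal entries of a symmetric matrix $C$ is at most $\Lambda_m(C)$. A pass controls only diagonal entries, so we need a bound in the opposite direction. One is available along a decreasing sequence.

**Theorem 1** *Let $C_1\succeq\dots\succeq C_k\succeq0$ be $p\times p$ matrices. For $2\le j\le k$, let $A_j$ be an orthonormal eigenbasis of $C_{j-1}$. Let $D_j(m)$ be the sum of the $m$ largest numbers $a^TC_ja$, $a\in A_j$. Then, for every $1\le m\le p$,*
$$\Lambda_m(C_k)^k\le\operatorname{tr}(C_1)\prod_{j=2}^kD_j(m). \tag{3}$$

**Proof:** Let $Z=\{y\in[0,1]^p:\sum y_i=m\}$. For $C\succeq0$ with eigenvalues $\lambda_i$, define
$$N_j(C)=\max_{y\in Z}\sum_i\lambda_iy_i^{1-1/j},$$
with $0^0=1$. Then $N_1(C)=\operatorname{tr}C$ and $N_j(C)\ge\Lambda_m(C)$. Hence it is enough to show that, for $j\ge2$,
$$N_j(C_j)^j\le D_j(m)\,N_{j-1}(C_{j-1})^{j-1}. \tag{4}$$

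Write $C_j=\sum_i\lambda_iu_iu_i^T$ and $C_{j-1}=\sum_l\kappa_la_la_l^T$, where $A_j=\{a_l\}$. The matrix $P_{il}=(u_i^Ta_l)^2$ is doubly stochastic. Let $y$ attain $N_j(C_j)$, and put
$$\alpha=1-1/j,\qquad \tilde y_l=\sum_iP_{il}y_i,\qquad d_l=\sum_iP_{il}\lambda_i=a_l^TC_ja_l .$$
Notice that $\tilde y\in Z$.

The Löwner–Heinz inequality states that $X\succeq Y\succeq0$ implies $X^\alpha\succeq Y^\alpha$ for $0<\alpha\le1$ (Bhatia, 1997, chapter V). Evaluating it at $u_i$ gives $\lambda_i^\alpha\le\sum_lP_{il}\kappa_l^\alpha$. Using this and then Hölder's inequality twice, we get
$$
\begin{aligned}
N_j(C_j)&\le\sum_l\kappa_l^\alpha\sum_iP_{il}\lambda_i^{1-\alpha}y_i^\alpha
\le\sum_l\kappa_l^\alpha d_l^{1-\alpha}\tilde y_l^{\alpha}\\
&=\sum_l(d_l\tilde y_l)^{1-\alpha}\big(\kappa_l\tilde y_l^{\,1-1/(j-1)}\big)^\alpha\\
&\le\Big(\sum_ld_l\tilde y_l\Big)^{1-\alpha}\Big(\sum_l\kappa_l\tilde y_l^{\,1-1/(j-1)}\Big)^\alpha .
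\end{aligned}
$$
The last two sums are at most $D_j(m)$ and $N_{j-1}(C_{j-1})$. This proves (4). ∎

The inequality is sharp for every $k$ and $m$. Let $p=mb^k$ with $b$ an integer. Let $C_j$ be $b$ times the projection on the vectors that are constant on consecutive blocks of length $b^j$. Let $A_j$ contain the normalized indicators of the blocks of length $b^{j-1}$. Then $\operatorname{tr}C_1=p$, $D_j(m)=m$ and $\Lambda_m(C_k)=mb$, so equality holds.

Theorem 1 also tells us which components to report. For $k\ge2$, choose the pass $j\in\{2,\dots,k\}$ with the largest $D_j(m)$, and take the $m$ axes that attain it. We call them the *selected axes*, and from now on $\hat\pi_m$ refers to them. Thus axes are ranked by their variance after reweighting. The selections for different $m$ need not be nested.

**Corollary 1** *In Theorem 1, let $A_1$ be any orthonormal basis. Suppose that $\Sigma\succ0$ and that $a^TC_ja\le\beta\,a^T\Sigma a$ for all $a\in A_j$, $1\le j\le k$. Then*
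$$\Lambda_m(C_k)\le\beta\,\pi_m^{-1/k}\Lambda_m(\Sigma)\le\beta\,(p/m)^{1/k}\Lambda_m(\Sigma). \tag{5}$$
*If also $k\ge2$ and $C_k\succeq\beta_0\Sigma$ with $\beta_0>0$, then*
$$\hat\pi_m\ge(\beta_0\pi_m/\beta)^{k/(k-1)}. \tag{6}$$

**Proof:** We have $\operatorname{tr}C_1\le\beta\operatorname{tr}\Sigma$, which settles $k=1$. For $k\ge2$, the selection rule gives $D_j(m)\le\beta\hat\pi_m\operatorname{tr}\Sigma$ for every $j$. By (3),
$$\Lambda_m(C_k)^k\le(\beta\operatorname{tr}\Sigma)^k\,\hat\pi_m^{k-1}.$$
Now $\hat\pi_m\le\pi_m$ gives (5), and $\Lambda_m(C_k)\ge\beta_0\pi_m\operatorname{tr}\Sigma$ gives (6). ∎

## 5 Bias Computation

Throughout this section $F_0=N(\mu,\Sigma)$ with $\Sigma\succ0$, and $\epsilon\le1/4$. We make $k$ passes of (2), where $w$ satisfies C1 with
$$c\ge26\sqrt{\log(kp/\epsilon)}. \tag{7}$$
The treatment is asymptotic, that is, the estimates are functionals of $F$. We have not tried to make the constants small.

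### 5.1 Upper Bounds

Put $\sigma_a^2=a^T\Sigma a$, $h=\epsilon/(kp)\le1/8$ and $\eta=h^{20}$. Notice that $c>37$.

An event with $F$-probability at least $1/2$ has $F_0$-probability at least $1/3$. Apply this to the two sides of the median and of the MAD. Since $\Phi^{-1}(2/3)\approx0.43$ and $\Phi^{-1}(5/6)\approx0.97$, we obtain
$$|\operatorname{med}(a)-a^T\mu|\le\sigma_a/2,\qquad\sigma_a/2\le s(a)\le3\sigma_a .$$
Hence the factor belonging to the axis $a$ in (2) equals
$$1\ \text{ if }\ |a^T(x-\mu)|\le c\sigma_a/4,\qquad 0\ \text{ if }\ |a^T(x-\mu)|\ge10c\sigma_a. \tag{8}$$

For $j\le k$, the normal part therefore has $V_j<1$ with probability at most $kp\,e^{-c^2/32}\le\eta$. For $y=u^T(x-\mu)$, the Cauchy–Schwarz inequality gives
$$|E_0[(1-V_j)y]|\le\sqrt\eta\,\sigma_u,\qquad E_0[(1-V_j)y^2]\le\sqrt{3\eta}\,\sigma_u^2. \tag{9}$$
These facts also hold if the minimum in (2) is dropped.

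**Lemma 2** *For $1\le j\le k$ and $a\in A_j$,*
$$C_j\succeq(1-2\epsilon)\Sigma+B_j,\qquad a^TC_ja\le(1+10\epsilon c^2)\sigma_a^2 .$$

**Proof:** By (9),
$$\min_\tau E_0[V_j(y-\tau)^2]=E_0[V_jy^2]-\frac{(E_0[V_jy])^2}{E_0V_j}\ge(1-\sqrt{3\eta}-2\eta)\sigma_u^2\ge(1-\epsilon)\sigma_u^2 .$$
Multiplying by $1-\epsilon$ and adding $u^TB_ju$ gives the first claim.

By C1, every $x$ satisfies
$$V_j(x)\,(a^T(x-\mu))^2\le(c\,s(a)+\sigma_a/2)^2\le10c^2\sigma_a^2 .$$
Take $\tau=a^T\mu$ in (1). Use this bound for $H$, and use $V_j\le1$ for $F_0$. ∎

**Theorem 2** *Under the assumptions of this section, the following hold for every $H$.*

*(a) If $k\ge2$, then for all $m$,*
$$\hat\pi_m\ge\Big(\frac{1-2\epsilon}{1+10\epsilon c^2}\,\pi_m\Big)^{k/(k-1)}.$$

*(b) With $r=\operatorname{tr}\Sigma/\|\Sigma\|\le p$,*
$$\|t_k-\mu\|\le K(\sqrt\epsilon+\epsilon c)\,r^{1/(2k)}\|\Sigma\|^{1/2}.$$

*(c) If $\Sigma=I$, then*
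$$\|t_k-\mu\|\le K\epsilon c\,p^{1/(2k)},\qquad\|S_k-I\|\le K\epsilon c^2p^{1/k}.$$

**Proof:** The $C_j$ decrease by (1). Part (a) follows from Lemma 2 and (6). By (5),
$$\|B_k\|\le\|C_k\|\le(1+10\epsilon c^2)\,r^{1/k}\|\Sigma\|,$$
and Lemma 1 gives (b).

For (c), put $\tilde C_j=C_j-(1-2\epsilon)I\succeq B_j\succeq0$. These matrices decrease and have the same eigenvectors as the $C_j$. They satisfy $a^T\tilde C_ja\le11\epsilon c^2$ for $a\in A_j$. Applying (5) to them gives
$$\|B_k\|\le\|\tilde C_k\|\le11\epsilon c^2p^{1/k}.$$
The location bound follows from Lemma 1. For the scatter, use $1-2\epsilon\le z_k\le1$ in $S_k-I=(\tilde C_k+(1-2\epsilon-z_k)I)/z_k$. ∎

### 5.2 Lower Bounds

We take $\mu=0$. First we show that the trimming of the normal part can be ignored when we follow the axes. Let $\bar t$ and $\bar C$ be the values of $t$ and $C$ obtained when $H$ has the weights $V_j$ and the normal part has weight one.

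**Lemma 3** *Suppose that $j\le k$, $\Sigma\preceq I$ and $L\ge\max(1,\|\bar t\|)$. Then*
$$\|t_j-\bar t\|\le h^8L,\qquad\|C_j-\bar C\|\le h^8L^2 .$$
*Suppose also that the distinct eigenvalues of $\bar C$ are at least $h^3L^2$ apart. Then each vector of an orthonormal eigenbasis of $C_j$ is within $1/(100p)$ of a unit eigenvector of $\bar C$. Each unit eigenvector of $\bar C$ with a simple eigenvalue is approximated in this way, up to sign.*

**Proof:** We have
$$z_j(t_j-\bar t)=-(1-\epsilon)E_0[(1-V_j)(x-\bar t)],$$
$$\bar C-C_j=(1-\epsilon)E_0[(1-V_j)(x-\bar t)(x-\bar t)^T]+z_j(t_j-\bar t)(t_j-\bar t)^T .$$
By (9) and $z_j\ge1/2$, the two errors are at most $4\sqrt\eta L$ and $14\sqrt\eta L^2$. This proves the first claim.

If $C_ja=\lambda a$ with $\|a\|=1$, then $\|(\bar C-\lambda I)a\|\le h^8L^2$. All but one of the distinct eigenvalues of $\bar C$ are at least $h^3L^2/2$ from $\lambda$. So the component of $a$ outside one eigenspace has length at most $2h^5$. Hence $a$ is within $3h^5\le1/(100p)$ of a unit eigenvector.

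Finally, let $u$ be a unit eigenvector of $\bar C$ with a simple eigenvalue. Some basis vector has $|a^Tu|\ge p^{-1/2}$. The eigenvector close to it is not orthogonal to $u$, so it is $\pm u$. ∎

In particular, the scores of a point with $\|x\|\le cp$ can be computed from the eigenvectors of $\bar C$, with error at most $c/100$.

**Theorem 3** *Let $\Sigma=I$, under the assumptions of this section.*

*(a) Put $g=\max(1,p^{1/k}/k)$. There is an $H$ such that*
$$\|t_k\|\ge\epsilon c\sqrt g/K,\qquad\|S_k-I\|\ge\epsilon c^2g/K .$$

*(b) If the minimum in (2) is dropped, so that $V_j$ is the product alone, there is an $H$ such that $\|t_j\|\ge\epsilon c\sqrt p/K$ for all $1\le j\le k$.*

Thus Theorem 2(c) has the right order for each fixed $k$. It also has the right order, with absolute constants, when $k\ge\log p$.

**Proof:** A point mass at $(c/4)e_1$ always has weight one, by (8). Lemma 3 with $L=c$ gives $\|t_j\|\ge\epsilon c/5$ and $\|S_j-I\|\ge\epsilon c^2/25$. This proves (a) when $p^{1/k}\le10^5k$, and (b) when $p\le10^5$. We turn to the remaining cases.

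(a) Let $b$ be the largest even integer with $b^k\le p$. Then $b\ge p^{1/k}/2\ge5\cdot10^4k$. The construction has three steps.

1. *A tree of axes.* Take the complete $b$-ary tree whose leaves, at level $0$, are the first $b^k$ coordinates. Its root is at level $k$. For a node $\nu$, let $u_\nu$ be the normalized indicator of the leaves below it, and let $\nu'$ be its parent. Write $v$ for the vector of the root. Put
$$R=c\sqrt b/10,\qquad d=\epsilon R^2/(2k).$$
Number the nodes $i=0,1,\dots$ level by level, starting at the root. There are fewer than $2p$ of them. Give node $\nu$ with number $i$ the value $d_\nu=d(1+i/(32p))$. Define
$$M_j=\sum_{\nu\text{ at level }j}d_\nu u_\nu u_\nu^T .$$

2. *The outliers.* Put mass $\epsilon/2$ at $x^*=\rho v$, where
$$\rho^2=\frac{1-\epsilon/2}{1-\epsilon}\cdot\frac{R^2}{k}.$$
Together with the normal part, this has location $t^*=\epsilon\rho v/(2-\epsilon)$ and matrix $C=(1-\epsilon)I+M_k$. Notice that $\rho\le1.1R$ and $\epsilon R/(2\sqrt k)\le\|t^*\|\le0.2R$.

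   For $j=0,\dots,k-1$, add a group of mass $\epsilon/(2k)$, distributed as $t^*+\sum_{\nu\text{ at level }j}y_\nu u_\nu$, where
$$y_\nu=R\Big(\xi_\nu\sqrt{(1-1/b)\,d_{\nu'}/d}+\zeta_\nu\sqrt{(d_\nu-d_{\nu'})/d}\Big).$$
Within each set of siblings, $\xi$ is uniform on the sign vectors with sum zero. These vectors and the random signs $\zeta_\nu$ are all independent. We have $0.7R\le|y_\nu|\le1.3R$.

   On a set of siblings, $(1-1/b)E\xi\xi^T=I-\mathbf 1\mathbf 1^T/b$. Hence group $j$ has mean $t^*$ and contributes exactly $M_j-M_{j+1}$ to $C$.

3. *The passes.* We claim that $V_j$ is zero on groups $0,\dots,j-1$ and one on all other outliers. This is true for $j=0$. Suppose that it holds for some $j<k$. Then $\bar t=t^*$ and $\bar C=(1-\epsilon)I+M_j$. The distinct eigenvalues are at least $d/(32p)=hR^2/64\ge h^3R^2$ apart. So Lemma 3 applies with $L=R$. All outliers have norm at most $1.5R\sqrt p\le cp$.

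   The level $j$ vectors are eigenvectors of $\bar C$ with simple eigenvalues. The remaining outliers lie in their span, so they have zero scores on the other eigenvectors. On a level $j$ vector, group $j$ has absolute scores at least $0.5R\ge11c$. The later groups and $x^*$ have absolute scores at most $1.5R/\sqrt b=0.15c$. By (8), pass $j+1$ removes group $j$ and leaves the others with weight one. This proves the claim.

After $k$ passes, $x^*$ is the only outlier left. Lemma 3 gives
$$\|t_k\|\ge\frac{\epsilon R}{4\sqrt k},\qquad\|S_k\|\ge\|C_k\|\ge1-\epsilon+d-h^8R^2\ge1+d/2 .$$
This proves (a).

(b) Let $f_1,\dots,f_p$ be an orthonormal basis with all entries at most $\sqrt{2/p}$ in absolute value. The Hartley basis, with entries $p^{-1/2}(\cos(2\pi il/p)+\sin(2\pi il/p))$, is an example. Put $\rho=c\sqrt p/10$. We use three groups of outliers.

- The first has mass $\epsilon/6$ at $\rho e_1$ and mass $\epsilon i/(12p^2)$ at each of $\pm\rho e_i$, $2\le i\le p$. Its total mass is at most $\epsilon/3$.
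- The second is the same with $f_i$ in place of $e_i$.
- The third spreads the remaining mass equally over the points $\pm iQe_i$, $1\le i\le p$.

For large $Q$, the basis $A_1$ is within $1/(100p)$ of the coordinate basis, up to order and signs. The third group is rejected in every basis, because each of its points has an absolute score of at least $Q/\sqrt p$.

In a basis this close to $\{e_i\}$, the first group is rejected, since $\rho\ge11c$. The second has weight one, since $\rho\sqrt{2/p}+c/100\le c/4$. Then $\bar t$ is a multiple of $f_1$ with $\epsilon\rho/6\le\|\bar t\|\le\rho$, and $\bar C-(1-\epsilon)I$ is diagonal in $\{f_i\}$. Its first entry is at least $\epsilon\rho^2/7$, and the others are $\epsilon i\rho^2/(6p^2)$.

By Lemma 3 with $L=\rho$, the next basis is within $1/(100p)$ of $\{f_i\}$. The first two groups now exchange roles. They continue to alternate, and $\|t_j\|\ge\epsilon\rho/7$ in every pass. ∎

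### 5.3 Direction of the Smallest Component

Orthogonal regression uses the axis of the smallest component. Patak says that this direction breaks down when it can be made orthogonal to the true one. The simulations in the thesis, in dimensions two and five, suggest a high breakdown point. For the version studied here, this does not persist in high dimensions, whatever the eigenvalue ratio.

**Theorem 4** *Under the assumptions of this section, let $p\ge3$ and $\Sigma=I-\theta vv^T$, where $\|v\|=1$ and $0<\theta<1$. If $\epsilon\ge300/(pc^2)$, there is an $H$ such that the smallest principal axis of $S_j$ is orthogonal to $v$ for every $j\le k$.*

**Proof:** Choose coordinates in which $v=(0,1,\dots,1)/\sqrt{p-1}$. Put mass $\epsilon/4$ at each of $\pm\rho v$, where $\rho^2=2(1-\epsilon)\theta/\epsilon$. Put mass $\epsilon i/(4p^2)$ at each of $\pm e_i$, and the rest at $0$. While all outliers have weight one, $\bar t=0$ and
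$$\bar C=(1-\epsilon)I+\frac{\epsilon}{2p^2}\operatorname{diag}(1,\dots,p).$$

By Lemma 3 with $L=1$, the eigenvalues of $C_j$ are simple and each axis $a$ is within $1/(100p)$ of some $\pm e_i$. Hence $\sigma_a\ge1/2$. The assumption on $\epsilon$ gives $\rho/\sqrt{p-1}\le c/10$, so every outlier has absolute scores at most $c/8$. By (8) and induction, no outlier is ever downweighted.

The distribution $F$ is symmetric about $0$, so all medians are zero. It is also invariant under a change of sign of the first coordinate. If $V_j$ has this invariance, then $e_1$ is an eigenvector of $C_j$. It belongs to $A_{j+1}$ up to sign, so $V_{j+1}$ is invariant too. Thus $e_1$ is an eigenvector in every pass. By Lemma 3 its eigenvalue is the smallest, and $e_1^Tv=0$. ∎

## 6 Proposed Estimator

The cutoff $c$ brings a factor $\log p$ into Theorem 2. We remove it by letting the data decide how much to downweight along each axis. For this we use the known proportional rule of the filtering literature (Feng, Xu and Yan, 2012; Steinhardt, Charikar and Valiant, 2018; Jambulapati, Li and Tian, 2020).

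Let $x_1,\dots,x_n$ be a sample with known center $0$, and let $\epsilon n$ be an integer. We assume the usual stability condition, for some $\Sigma\succ0$ and $0<\gamma\le1/14$.

**C2.** There is a set $G$ of $(1-\epsilon)n$ indices such that
$$(1-\gamma)\Sigma\preceq\frac1n\sum_{i\in G}v_ix_ix_i^T\preceq(1+\gamma)\Sigma$$
whenever $0\le v_i\le1$ and $\sum_{i\in G}(1-v_i)\le\epsilon n$.

The procedure uses $\epsilon$ and $\gamma$, but not $G$ or $\Sigma$. Start with $v_i=1$. Let $C_j=n^{-1}\sum v_ix_ix_i^T$, computed with the weights at the end of pass $j$. Pass $j$ has two steps.

1. *Compute the axes.* Find an orthonormal eigenbasis $A_j$ of $C_{j-1}$.

2. *Reweight along each $a\in A_j$ in turn.* Put $y_i=(a^Tx_i)^2$. Let $T$ index the $\epsilon n$ largest $y_i$, and let $q=n^{-1}\sum_{i\notin T}y_i$. As long as
$$n^{-1}\sum_{i\in T}v_iy_i>5\gamma q,$$
multiply each $v_i$, $i\in T$, by $1-y_i/y_{\max}$. Here $y_{\max}$ is the largest $y_i$ in $T$ that has positive weight.

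After $k$ passes, report the selected axes for each $m$.

### 6.1 Some Properties of the Proposed Estimate

**Theorem 5** *Under C2, for $k\ge2$ and simultaneously for all $m$,*
$$\hat\pi_m\ge\big((1-7\gamma)\pi_m\big)^{k/(k-1)}.$$
*In particular, $\hat\pi_m\ge(1-8\gamma)\pi_m$ whenever $k\ge1+\gamma^{-1}\log(2p/m)$. The procedure uses $k$ eigendecompositions and $O(knp^2+\epsilon^2n^2)$ other operations.*

**Proof:** Fix an axis $a$. Since $q$ uses the $(1-\epsilon)n$ smallest $y_i$, C2 gives
$$(1-\gamma)\sigma_a^2\le\frac1n\sum_{G\setminus T}y_i\le q\le\frac1n\sum_Gy_i\le(1+\gamma)\sigma_a^2 .$$
Hence $n^{-1}\sum_{G\cap T}y_i\le2\gamma\sigma_a^2\le\frac52\gamma q$.

An update removes weight $v_iy_i/y_{\max}$ from each $i\in T$. So whenever an update is made, it removes less weight from $G$ than from its complement. The complement has only $\epsilon n$ to lose. Therefore $G$ loses at most $\epsilon n$ over the whole run, and $C_k\succeq(1-\gamma)\Sigma$.

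When the axis $a\in A_j$ is finished, $n^{-1}\sum_iv_iy_i\le(1+5\gamma)q$. Later updates can only decrease this sum. Thus
$$a^TC_ja\le(1+5\gamma)(1+\gamma)\sigma_a^2 .$$
The $C_j$ decrease, so (6) applies with $\beta_0/\beta\ge1-7\gamma$. For the second claim, notice that
$$((1-7\gamma)\pi_m)^{1/(k-1)}\ge(m/(2p))^{1/(k-1)}\ge1-\gamma .$$

Each update sets one more weight to zero, and the total weight lost is at most $2\epsilon n$. So there are at most $2\epsilon n$ updates, each costing $O(\epsilon n)$. The rest of a pass costs $O(np^2)$. ∎

Condition C2 is known to hold in the following setting (Jambulapati, Li and Tian, 2020; Jambulapati et al., 2024, section 5). The original observations are independent and identically distributed, with mean zero and covariance $\Sigma$, and $\Sigma^{-1/2}x$ is sub-Gaussian with a bounded constant. Take $\epsilon$ below a constant, $\gamma=K\epsilon\log(1/\epsilon)$ and $n\ge K(p+\log(1/\delta))/\gamma^2$. Then with probability at least $1-\delta$, C2 holds however $\epsilon n$ observations are replaced.

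At that order of sample size, with $\delta$ fixed and an eigendecomposition counted as $O(p^3)$, all dimensions together cost $O(np^2\gamma^{-1}\log p)$. The bound of Jambulapati et al. (2024) is $O(npm\,\epsilon^{-2}\operatorname{polylog}(p/\epsilon))$. Ours is smaller when $m\ge\epsilon p$, while theirs is better when $m$ is much smaller than this.

### 6.2 Location

Location can be treated under a second moment assumption alone. Given a bound $\sigma^2>0$, use the centered matrices $C_j$ of section 2.2. In step 2, take $y_i=(a^Tx_i-\operatorname{med}(a))^2$, let $T$ contain all indices, and replace $5\gamma q$ by $6\sigma^2$.

**Theorem 6** *Let $\epsilon\le1/4$. Suppose that some set $G$ of $(1-\epsilon)n$ observations has empirical mean $\mu$ and empirical covariance at most $\sigma^2I$. Then*
$$\|t_k-\mu\|\le7\sigma\sqrt\epsilon\,p^{1/(2k)}.$$
*In particular, $\lceil\log p\rceil$ passes give error at most $12\sigma\sqrt\epsilon$.*

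**Proof:** At least one third of $G$ lies on each closed side of $\operatorname{med}(a)$. Cantelli's inequality gives $(\operatorname{med}(a)-a^T\mu)^2\le2\sigma^2$. Hence $n^{-1}\sum_Gy_i\le3\sigma^2$.

As in Theorem 5, $G$ loses weight at most $\epsilon n$. By (1), $a^TC_ja\le6\sigma^2$ for $a\in A_j$. Inequality (5), with the identity in place of $\Sigma$, gives $\|C_k\|\le6\sigma^2p^{1/k}$. Lemma 1 with $\eta=\epsilon$ bounds the error by $2\sigma\sqrt\epsilon\,(1+\sqrt6\,p^{1/(2k)})$. ∎

The gain over Dong, Hopkins and Li (2019) is in the number of rounds, not in running time, since their rounds take nearly linear time.
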